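# Differential Independence of the Non-Geometric Eigenvalues Arising in BHEP Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of the Baringhaus–Henze–Epps–Pulley (BHEP) statistic is a weighted sum of chi-square variables. In 2026, Ebner, Edelmann, Henze, Ouimet and Richards determined all the weights. Some are explicit geometric values. The others, including the largest, are given only as roots of transcendental equations. This paper shows that these roots, as functions of the smoothing parameter $\beta$, have no closed form. In every dimension they are differentially independent: no nonzero polynomial in finitely many of them and their derivatives vanishes on an interval. This holds even when the coefficients are arbitrary functions of the Mehler parameter that are meromorphic in the unit disc. Across dimensions, all relations follow from one elementary identity between dimensions $d$ and $d+2$. Consequently, at least $s$ new special functions of $\beta$ are needed to express $s$ of these eigenvalues of a given dimension by algebraic differential equations, and this bound is attained.

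**Keywords:** BHEP test, covariance operator, differential transcendence, monodromy, small divisors.

**MSC 2020:** Primary 45C05, 12H05; Secondary 30B40, 33D15, 62E20, 62H15.

## 1. Introduction

The BHEP tests (Epps and Pulley, 1983; Baringhaus and Henze, 1988; Henze and Zirkler, 1990) assess normality in $\mathbb R^d$ through the empirical characteristic function of the standardized sample. They depend on a smoothing parameter $\beta>0$. Under normality, the statistic converges in law to $\sum_j\lambda_jN_j^2$, with independent standard normal $N_j$. By Henze and Wagner (1997), the weights are the eigenvalues of the integral operator $A_{\beta,d}$ on $L^2(N_d(0,\beta^2I_d))$ with kernel
$$
e^{-(|s|^2+|t|^2)/2}\Big\{e^{s^\top t}-1-s^\top t-\tfrac12(s^\top t)^2\Big\}.
$$

Henze and Zirkler (1990) already doubted that these weights could be found in closed form. Ebner and Henze (2023) and Gkoumas, Papadatos and Trevezas (2026) analyzed the case $d=1$. Ebner, Edelmann, Henze, Ouimet and Richards (2026), cited below as EEHOR, then obtained the spectrum for all $d$ and $\beta$. In the sectors of angular degree at least three, their eigenvalues are explicit geometric values. In degrees $0$, $1$ and $2$, they are zeros of infinite series. The first four power sums of the spectrum are nevertheless elementary functions of $\beta$ (Henze and Wagner, 1997; Ebner and Henze, 2026).

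This leaves open how much more explicit the solution can become. A formula might exist for the largest eigenvalue. The series might reduce to a classical equation, such as $\tan x=cx$ or a Bessel equation. A few roots might determine all the others. Theorem 3.1 and its corollaries exclude each of these possibilities in the sense of differential algebra, for every non-geometric eigenvalue and every dimension. No earlier impossibility result for these eigenvalues appears to be known.

The statement belongs to the tradition of Hölder's (1887) theorem on the gamma function. General theorems of that kind, such as those of Adamczewski, Dreyfus and Hardouin (2021), treat solutions of linear difference equations with a fixed base $q$. Here the base is the variable and the functions are implicit.

The proof draws on two earlier ideas. The first is to continue eigenvalues in a complex parameter and study how they are permuted, as Bender and Wu (1969) and Eremenko and Gabrielov (2009) did for the quartic oscillator. Kostov (2019) and Shapiro (2026) studied such permutations for the zeros of the partial theta function. The second is that a series with divisors $1-q^n$ is smooth at Diophantine points of the unit circle and singular at roots of unity; see Marmi and Sauzin (2003). Here a Diophantine point supplies finite boundary values for the derivatives of an eigenvalue. Nearby roots of unity then perturb those derivatives in a way that no differential equation allows.

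Section 2 fixes notation, and Section 3 states the results. Section 4 sets up the analytic continuation and states the auxiliary results. All proofs are in Section 5. Section 6 comments on scope.

## 2. Definitions and notation

Define $q\in(0,1)$ by $\beta^2=q/(1-q)^2$, and put $\rho=q^2$ and $c_\beta=(1-q)^d$. For $a>0$, let $w_k=(a)_k/k!$ and
$$
\mathcal Q_{a,j}(x)=\sum_{k\ge0}k^jw_k\frac{\rho^k}{\rho^k-x},\qquad j=0,1,2.
$$
The following facts are contained in EEHOR, Theorem 3.1. Apart from geometric values $c_\beta q^N$ with $N\ge3$, the eigenvalues of $A_{\beta,d}$ are
$$
\lambda_{\ell,m}(\beta,d)=c_\beta q^\ell x_{\ell,m},\qquad \ell\in\{0,1,2\},\quad m\ge0,
$$
where $\ell=2$ requires $d\ge2$. These are called the *non-geometric* eigenvalues.

- For $\ell=1,2$, the number $x_{\ell,m}$ is the unique zero of $\mathcal Q_{d/2+\ell,0}$ in $(\rho^{m+1},\rho^m)$.
- The numbers $x_{0,m}\in(\rho^{m+2},\rho^m)$ decrease strictly in $m$. Each is a zero of $\mathcal Q_{d/2,0}\mathcal Q_{d/2,2}-\mathcal Q_{d/2,1}^2$, or a point $\rho^k$ at which the residue of this function vanishes.

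Let $\mathbb H$ be the upper half-plane and $\mathbf e(\tau)=e^{2\pi i\tau}$. Write
$$
q=e^{\pi i\tau},\qquad \rho=\mathbf e(\tau),\qquad \beta=\frac{i}{2\sin(\pi\tau/2)},
$$
so that $\beta>0$ corresponds to the positive imaginary axis. Let $\mathcal K$ be the field of all meromorphic functions of $\tau\in\mathbb H$. It contains every function of $\beta$ that is meromorphic in $\mathbb C$. It also contains every function of $q$ that is meromorphic in the unit disc, including theta constants and Lambert series.

Functions are *differentially independent* over a differential field if they and all their derivatives are algebraically independent over it. A single function that fails this condition is *differentially algebraic*. Over $\mathcal K$, the derivations $d/d\beta$ and $d/d\tau$ give the same notions. The *rank* of a finite set of functions is its differential transcendence degree, which has the usual exchange and additivity properties (Kolchin, 1973, Chapter II).

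Let $\|\tau\|$ be the distance from $\tau\in\mathbb C$ to $\mathbb Z$. Set
$$
\mathcal T(\gamma,\kappa)=\{\tau:\operatorname{Im}\tau\ge0,\ \|n\tau\|\ge\gamma n^{-\kappa}\text{ for all }n\ge1\},\qquad
\gamma(\theta)=\inf_{n\ge1}n^2\|n\theta\|.
$$
The set $\{\theta\in[0,1]:\gamma(\theta)<s\}$ has measure at most $4s$. Hence $\log\gamma(\theta)$ is integrable on $[0,1]$.

The *sawtooth* over a nonempty compact set $E\subset[\theta_0-\delta,\theta_0+\delta]$ is
$$
\Omega=\{\tau:\operatorname{dist}(\operatorname{Re}\tau,E)<\operatorname{Im}\tau<2\delta\}.
$$
It is a Jordan domain with rectifiable boundary. If $E\subset\mathcal T(\gamma,\kappa)$, then $\overline\Omega\subset\mathcal T(\gamma/2,\kappa)$. By the *Fatou–Privalov theorem* (Duren, 1970, Chapter 10), a bounded holomorphic function on $\Omega$ has nontangential limits almost everywhere on $E$. If these limits vanish on a set of positive measure, the function is zero.

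The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Main results

Degree $2$ in dimension $d$ and degree $1$ in dimension $d+2$ lead to the same equation. Therefore
$$
\lambda_{2,m}(\beta,d)=\beta^2\lambda_{1,m}(\beta,d+2),\qquad d\ge2. \tag{3.1}
$$
The main theorem says that there is no other relation.

**Theorem 3.1 (Differential independence).** *On every interval in $(0,\infty)$, the functions*
$$
\beta\mapsto\lambda_{\ell,m}(\beta,d),\qquad \ell\in\{0,1\},\quad m\ge0,\quad d\ge1,
$$
*are differentially independent over $\mathcal K$. In particular, for each fixed $d$, all the non-geometric eigenvalues of $A_{\beta,d}$, each listed once, are differentially independent over $\mathcal K$.*

Call a function of $\beta$ a *closed form* if it is obtained from elements of $\mathcal K$ by finitely many of the following operations:

- arithmetic, differentiation and indefinite integration;
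- solving a nontrivial algebraic equation or algebraic differential equation;
- substitution into a function that is differentially algebraic over $\mathbb C$.

The last operation covers elementary, Bessel, hypergeometric, elliptic and Painlevé functions with constant parameters, as well as their local inverses.

**Corollary 3.2 (No closed form).** *No non-geometric eigenvalue agrees with a closed form on an interval. The same holds for the largest eigenvalue of $A_{\beta,d}$.*

**Corollary 3.3 (Exact lower bound).** *Fix $d$, and let $f_1,\dots,f_r$ be arbitrary analytic functions on an interval. Suppose that $\lambda_{\ell,m}(\cdot,d)$ is differentially algebraic over $\mathcal K\langle f_1,\dots,f_r\rangle$ for $s$ distinct pairs $(\ell,m)$. Then $r\ge s$.*

Equality is attained by taking the eigenvalues themselves as the $f_i$.

**Corollary 3.4 (No classical eigenvalue equation).** *Let $\Psi(\beta,\lambda)\not\equiv0$ be holomorphic on a bidisc centered at a point of the graph of a non-geometric eigenvalue. Suppose that $\Psi$ and its partial derivatives generate a field of finite transcendence degree over $\mathcal K$. Then $\Psi$ does not vanish identically on that graph.*

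The hypothesis holds for every finite expression built from $\lambda$ and elements of $\mathcal K$ by arithmetic and the substitutions above.

## 4. Analytic continuation and boundary behavior

Put $z=1/x$ and allow $\tau\in\mathbb H$. Define
$$
L_a(z,\tau)=-\mathcal Q_{a,0}(1/z)=\sum_{k\ge0}w_k\frac{z\rho^k}{1-z\rho^k}=\sum_{n\ge1}\frac{z^n}{(1-\rho^n)^a}. \tag{4.1}
$$
The last expression is valid for $|z|<1$, with principal powers. Each dimension contributes two *families*. The family of type I corresponds to $\ell=1$ and has
$$
a=\tfrac d2+1,\qquad F=\frac{L_a}{z},\qquad \nu=1,\qquad b=a,\qquad R(n)=\frac{n+a}{n}.
$$
The family of type II corresponds to $\ell=0$ and has $a=d/2$ and
$$
F=\frac{(a+1)L_aL_{a+2}-aL_{a+1}^2-L_aL_{a+1}}{z^2},\qquad \nu=2,\qquad b=a+2,\qquad R(n)=\frac{(n+a)(n+a+1)}{n(n-1)}.
$$
For $n\ge\nu$, the number $R(n)$ exceeds one and decreases strictly in $n$. Always $b\ge3/2$, and $b\le2$ occurs only in type I with $a\in\{3/2,2\}$.

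Let $g_k=z\rho^k/(z\rho^k-1)$. In type II,
$$
az^2F=\mathcal Q_{a,0}\mathcal Q_{a,2}-\mathcal Q_{a,1}^2=\sum_{j<k}(k-j)^2w_jw_kg_jg_k. \tag{4.2}
$$
For the first equality, replace the factor $k^j$ in $\mathcal Q_{a,j}$ by $(k+a)^j$, which preserves the determinant, and use $(k+a)(a)_k=a(a+1)_k$. In both types, $F$ thus has at most simple poles, located at $z=\rho^{-k}$. Hence
$$
D(z,\tau)=F(z,\tau)\prod_{k\ge0}(1-z\rho^k)
$$
is holomorphic on $\mathbb C\times\mathbb H$. Its value at $z=0$ is $(1-\rho)^{-a}$ in type I and $\rho(1-\rho)^{-2a-2}$ in type II.

**Proposition 4.1 (Branches).** *The following hold in each family.*

*(i) For $r\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$ and $|\rho|\le r$, the function $D$ has no zero on the circle $|z|=r^{1/2}|\rho|^{-n}$ and exactly $n-\nu$ zeros inside it.*

*(ii) For small $|\rho|$, the zeros are simple. In order of increasing modulus, they are functions $z_n$, $n\ge\nu$, such that $\rho^nz_n$ is holomorphic in $\rho$ and equals $1/R(n)$ at $\rho=0$.*

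*(iii) For $0<\rho<1$, all zeros are simple, and $z_{m+\nu}$ continues along this interval to $1/x_{\ell,m}$.*

Fix finitely many families. A *label* $\alpha$ is a family together with an index $n\ge\nu$. Its zero is denoted by $z_\alpha$ and its exponent by $b_\alpha$.

Let $\mathcal B$ be the set of $\tau$ at which one of the functions $D$ has a multiple zero. By (i), on $|\rho|<r$ all but finitely many zeros are single-valued and confined to disjoint annuli. In each family, the remaining zeros are the roots of a monic polynomial with holomorphic coefficients. By (ii), its discriminant is nonzero for small $|\rho|$. Thus $\mathcal B$ is closed and discrete in $\mathbb H$, is periodic, and has bounded imaginary part.

Remove from $\mathbb H$ the downward vertical slits starting at the points of $\mathcal B$. All the $z_\alpha$ are holomorphic and $1$-periodic on the resulting simply connected domain $\mathbb H^\star$, which contains the positive imaginary axis. Continuation along a path in $\mathbb H\setminus\mathcal B$ with endpoints in $\mathbb H^\star$ permutes the labels. These permutations form a countable group $G$. Each element of $G$ preserves the families and moves only finitely many labels.

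The group $G$ acts by differential automorphisms on the differential field generated by $\mathcal K$ and all the $z_\alpha$. *Its fixed field is $\mathcal K$.* Indeed, an invariant element is single-valued on $\mathbb H\setminus\mathcal B$, and at each point of $\mathcal B$ it has a Puiseux expansion with finite principal part.

For $r<1$, the power series in (4.1) and all its termwise derivatives converge uniformly on $\{|z|\le r\}\times\mathcal T(\gamma,\kappa)$. This defines $F$ and its partial derivatives at real points of $\mathcal T(\gamma,\kappa)$.

Let $E_\alpha$ be the set of $\theta\in(0,1)$ such that $\gamma(\theta)>0$, the vertical ray above $\theta$ avoids $\mathcal B$, and
$$
\liminf_{y\downarrow0}|z_\alpha(\theta+iy)|<1.
$$
For such $\theta$, Hurwitz's theorem and continuity show that $z_\alpha(\theta+iy)$ converges to a zero $\zeta_\alpha$ of $F(\cdot,\theta)$ with $0<|\zeta_\alpha|<1$. Every zero of $F(\cdot,\theta)$ in the unit disc is the limit of some branch.

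For a finite set $I$ of labels, put $E_I=\bigcap_{\alpha\in I}E_\alpha$. Call $I$ *interior* if $E_I$ has positive measure. Call $I$ *admissible* if $gI$ is interior for some $g\in G$. Subsets of admissible sets are admissible.

**Lemma 4.2 (Boundary values).** *For almost every $\theta$, the zeros of each $F(\cdot,\theta)$ in the unit disc are simple. If such a $\theta$ lies in $E_\alpha$, all derivatives of $z_\alpha$ have vertical limits at $\theta$.*

*Let $\Phi$ be a polynomial in $\rho^{\pm1}$, the $z_\alpha$ and their derivatives, and the functions $L_a(z_\alpha(\tau),\tau)$, where $\alpha\in I$. If $\Phi\not\equiv0$ on $\mathbb H^\star$, then its vertical limit is nonzero almost everywhere on $E_I$.*

A point is called *generic* if it avoids these null sets for a specified countable list of expressions $\Phi\not\equiv0$. The list always contains:

- $L_a(z_\alpha,\tau)$ for labels of type II;
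- $z_\alpha-\rho^jz_{\alpha'}$ for $j\in\mathbb Z$ and distinct labels in one family.

Section 5.1 verifies that these are not identically zero.

For generic $\theta\in E_\alpha$, put $\mu_\alpha=z_\alpha'(\theta)/\zeta_\alpha$. Consider sequences of reduced fractions $p/N$ and positive numbers $h$ such that
$$
N\to\infty,\qquad p-N\theta=O(1),\qquad h^{1/N}\to\sigma\in(0,1). \tag{4.3}
$$
Write $\tau_N(t)=p/N+iht/(2\pi)$. Let $X_N$ be the set of $\theta'\in[0,1]$ with $\|n\theta'\|<n^{-4}$ for some $n>h^{-1/2}$. Its measure is $O(h^{3/2})=o(h)$.

For an arbitrary fixed $T>1$, call $t$ *permitted* if $1/T\le|t|\le T$, $\operatorname{Re}t\ge0$, and either $\operatorname{Re}t\ge1/T$ or $\operatorname{Re}\tau_N(t)\notin X_N$.

**Lemma 4.3 (Resonance).** *Let $\theta\in E_\alpha$ be generic, and omit the subscript $\alpha$ from $\zeta$, $\mu$ and $b$. There is $\chi\ne0$, depending only on $\alpha$ and $\theta$, with the following property. Suppose that (4.3) holds and that*
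$$
\varepsilon_{\alpha,N}=\chi\,N(Nh)^{-b}\zeta^Ne^{(p-N\theta)\mu} \tag{4.4}
$$
*is bounded. Then there are functions $\hat z=\hat z_N(\tau)$ with $\hat z^{(j)}(\tau_N(t))\to z_\alpha^{(j)}(\theta)$ for every $j$, uniformly for permitted $t$, such that the following hold.*

*(i) Uniformly for permitted $t$ and bounded $v$, at $\tau=\tau_N(t)$,*
$$
\frac{N\,F(\hat z(1+v/N),\tau)}{\zeta F_z(\zeta,\theta)}=(1+o(1))\,v-(1+o(1))\,\varepsilon_{\alpha,N}\,t^{-b}e^v. \tag{4.5}
$$

*(ii) If the constant $T_0$ is large, continuation of $z_\alpha$ along the polygon*
$$
\theta\to\theta+i/N\to p/N+i/N\to\tau_N(T_0) \tag{4.6}
$$
*gives the unique zero with $|v|<1$, for all large $N$.*

*(iii) In type I, if $\varepsilon_{\alpha,N}=O(Nh)$, the zero with $|v|<1$ satisfies, uniformly for permitted $t$,*
$$
z'/z=\mu+2\pi ib\,\frac{\varepsilon_{\alpha,N}}{Nh}\,t^{-b-1}+o(1).
$$

The next two lemmas control zeros that do not stay inside the unit disc.

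**Lemma 4.4 (Zeros outside the unit disc).** *Fix a family, $\gamma>0$, $\kappa\ge2$ and $\epsilon\in(0,1/2)$. There is $y_0>0$ with the following property. Let $\tau\in\mathcal T(\gamma,\kappa)$ with $0<y=\operatorname{Im}\tau\le y_0$, and let $z=\mathbf e(-\xi)$ be a zero of $D(\cdot,\tau)$ with $\operatorname{Im}\xi\ge\epsilon$. Then there is exactly one $k\ge0$ such that*
$$
\|\xi-k\tau\|<y^{1-1/(2\kappa)}.
$$

**Lemma 4.5 (Zeros near the unit circle).** *Fix a family and put $M=2b+8$. There is a countable compact subset $Z$ of the unit circle with the following property. Let $p/N$ be reduced, let $N\to\infty$, and let $z$ be a zero of $D(\cdot,p/N+iN^{-M})$ with $|z|^N\to1$. Then every limit point of $z^N$ belongs to $Z$.*

The analytic content of the theorem is collected in one statement.

**Proposition 4.6 (Admissible sets).**

*(i) Every singleton is admissible.*

*(ii) If $I$ is nonempty and admissible, there is $g\in G$ such that $gI\ne I$ and $I\cup gI$ is admissible.*

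*(iii) If $I$ is admissible, then the $z_\alpha$, $\alpha\in I$, are differentially independent over $\mathbb C$.*

*(iv) Let $I$ be nonempty and admissible. If $\alpha$ has a finite orbit under the pointwise stabilizer of $I$, then $I\cup\{\alpha\}$ is admissible.*

## 5. Proofs

The auxiliary results are proved first, in the order stated. Theorem 3.1 then follows from Proposition 4.6 by algebra. When simple zeros are continued along a path that meets $\mathcal B$, small detours are understood; they do not affect those zeros.

### 5.1. Proof of Proposition 4.1

On the circle in (i), one has $|g_k-1|\le Cr^{n-k}$ for $k<n$ and $|g_k|\le Cr^{k-n}$ for $k\ge n$. Since $w_k\sim k^{a-1}/\Gamma(a)$,
$$
\mathcal Q_{a,j}=\sum_kk^jw_kg_k=(1+o(1))\frac{n^{a+j}}{(a+j)\Gamma(a)} \tag{5.1}
$$
uniformly as $n\to\infty$. So $-zF$ in type I has positive real part on the circle. Because $a(a+2)<(a+1)^2$, the same holds for $z^2F$ in type II. The product in the definition of $D$ has $n$ zeros inside the circle. The argument principle gives (i).

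For (ii), put $1/z=\rho^nu$. The functions $\mathcal Q_{a,0}$ and (4.2) are holomorphic near $\rho=0$ when $u\ne0,1$. At $\rho=0$, each has the form
$$
H_{n-1}+\frac{H_n-H_{n-1}}{1-u}. \tag{5.2}
$$
For $\mathcal Q_{a,0}$, one has $H_n=\sum_{k\le n}w_k=(a+1)_n/n!$. For (4.2), the same shift of $k$ as before gives
$$
H_n=\sum_{j<k\le n}(k-j)^2w_jw_k=\frac{an(n+a+1)}{(a+1)^2(a+2)}\Big\{\frac{(a+1)_n}{n!}\Big\}^2.
$$
In both cases, (5.2) has the single simple zero $u=H_n/H_{n-1}=R(n)$. The implicit function theorem yields $z_n$.

Apply (i) with $r=1/4$, and enlarge $n_0$ so that $R(n)<2$ for $n\ge n_0$. For these $n$, the function $z_n$ is the unique zero between circles $n$ and $n+1$. For small $|\rho|$, the other $n_0-\nu$ zeros are $z_\nu,\dots,z_{n_0-1}$. This proves (ii).

For real $\rho$, take $r=\rho$. By Section 2, the $n-\nu$ distinct numbers $1/x_{\ell,m}$ with $m+\nu<n$ are zeros of $D$ inside circle $n$. For large $n$ they therefore exhaust the zeros there and are simple. Their order cannot change as $\rho$ varies, which proves (iii). ∎

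In type II, $R(n)\ne(n+a)/n$, so (5.2) shows that $L_a(z_\alpha,\tau)\not\equiv0$. Since $R$ is injective, (ii) also shows that $z_\alpha\not\equiv\rho^jz_{\alpha'}$ for distinct labels in one family.

### 5.2. Proof of Lemma 4.2

Fix $\gamma>0$ and $r<1$, and let $\gamma(\theta_0)\ge\gamma$. Choose $r'\in(r,1)$ such that no $F(\cdot,\theta_0)$ vanishes on $|z|=r'$. For small $\delta$, this remains true on the closure of the sawtooth $\Omega$ over
$$
E=\{\theta:\gamma(\theta)\ge\gamma,\ |\theta-\theta_0|\le\delta\}.
$$
The zeros of $F$ in $|z|<r'$ are the roots of a monic polynomial whose coefficients are holomorphic on $\Omega$ and continuous on $\overline\Omega$. Its discriminant is not identically zero, so it is nonzero almost everywhere on $E$. Cover the compact set $\{\theta\in[0,1]:\gamma(\theta)\ge\gamma\}$ by finitely many such sets $E$. Then let $\gamma\downarrow0$ and $r\uparrow1$ along sequences. This proves simplicity almost everywhere, and implicit differentiation gives the limits of the derivatives.

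Suppose that the limit of $\Phi$ vanishes on a set $Y\subset E_I$ of positive measure. Shrink $Y$ so that, on $Y$, one has $\gamma(\theta)\ge\gamma$, all $|\zeta_\alpha|<r$, and all zeros in the unit disc are simple. Take $\theta_0\in Y$ to be a density point of $Y$.

For small $\delta$, the zeros in $|z|<r'$ are finitely many functions, holomorphic on $\Omega$ and continuous on $\overline\Omega$ together with their derivatives. Above each $\theta\in Y\cap E$, every $z_\alpha$ with $\alpha\in I$ equals one of these functions. The assignment is the same on a subset of positive measure. By the Fatou–Privalov theorem, the corresponding expression vanishes on $\Omega$. So $\Phi$ vanishes on a vertical segment, and therefore on $\mathbb H^\star$. ∎

### 5.3. Proof of Lemma 4.3

Call $n$ *resonant* if $N\mid n$ and $n\le h^{-1/2}$. On the polygon (4.6) and at all permitted points, every nonresonant $n$ satisfies
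$$
\|n\tau\|\ge cn^{-4}. \tag{5.3}
$$
For $n\le N^{1/4}$, this follows from $\|n\tau\|\ge\gamma(\theta)n^{-2}-Cn/N\ge\gamma(\theta)n^{-2}/2$. For $n>N^{1/4}$ there are three cases.

- On the first two sides of the polygon, $\|n\tau\|\ge\|n\theta\|$ and $\|n\tau\|\ge1/N$, respectively. These bounds also hold for resonant $n$.
- Elsewhere, if $n\le h^{-1/2}$ and $N\nmid n$, then $\|n\tau\|\ge1/N-Ch^{1/2}\ge1/(2N)$.
- Elsewhere, if $n>h^{-1/2}$, then either $\operatorname{Re}\tau\notin X_N$, or $\|n\tau\|\ge n\operatorname{Im}\tau\ge cnh\ge c/n$.

Let $F_N$ be obtained from $F$ by deleting the resonant terms from every power series (4.1). By (5.3) and dominated convergence, each partial derivative of $F_N$ at these points converges to that of $F$ at $\theta$, locally uniformly in $|z|<1$. Let $\hat z$ be the simple zero of $F_N$ near $\zeta$. Its derivatives converge as asserted.

The difference $\hat z(\theta)-\zeta$ is exponentially small in $N$. Integrating $\hat z'/\hat z=\mu+o(1)$ along a path of length $O(1/N)$ gives $|\hat z|^N\le C|\zeta|^N$ on the polygon. At permitted points, it gives
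$$
\hat z^N=(1+o(1))\,\zeta^Ne^{(p-N\theta)\mu}. \tag{5.4}
$$

At permitted points, $1-\rho^n=(1+o(1))nht$ uniformly over resonant $n$. For $z$ near $\zeta$, the resonant part of $L_s$ is therefore
$$
\Delta_s=(1+o(1))z^N(Nht)^{-s}.
$$
If $z=\hat z(1+v/N)$, then $\Delta_b=O(1/N)$, and $\Delta_s=o(\Delta_b)$ for $s<b$. Thus $F-F_N=(\phi+o(1))\Delta_b$, where $\phi=1/\zeta$ in type I and $\phi=(a+1)L_a(\zeta,\theta)/\zeta^2$ in type II. Genericity gives $\phi\ne0$. Also $NF_N=(1+o(1))\zeta F_z(\zeta,\theta)v$. With $\chi=-\phi/\{\zeta F_z(\zeta,\theta)\}$, these estimates and (5.4) prove (i).

For $|v|\le1$, the resonant parts are exponentially small on the first two sides of the polygon. On the third side, $|1-\rho^n|\ge cNhT_0$ for resonant $n$. Hence $N|F-F_N|\le CT_0^{-b}+o(1)$ on the whole polygon. For large $T_0$, Rouché's theorem gives exactly one zero with $|v|<1$. It is simple, varies continuously, and starts at $\zeta$. This proves (ii).

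In (iii), formula (4.5) gives $v\to0$. Termwise differentiation gives
$$
\partial_z\Delta_b=O(N\Delta_b)=o(1),\qquad \partial_\tau\Delta_b=(1+o(1))\frac{2\pi ib}{ht}\,\Delta_b.
$$
Substitution into $z'=-F_\tau/F_z$ completes the proof. ∎

### 5.4. Proof of Lemma 4.4

Put $r_y=y^{1-1/(2\kappa)}$. For every $l\ge1$,
$$
\|l\tau\|\ge\max(\gamma l^{-\kappa},ly)\ge cy^{\kappa/(\kappa+1)},
$$
which exceeds $2r_y$ for small $y$. This proves uniqueness.

For existence, suppose that $\|\xi-k\tau\|\ge r_y$ for all $k\ge0$. Put $n=\operatorname{Im}\xi/y\ge\epsilon/y$. It suffices to prove (5.1) uniformly as $y\to0$, since then $D(z,\tau)\ne0$.

Write $a_k=k^jw_k$ and $u_k=z\rho^k$, so that $|u_k|=e^{2\pi y(n-k)}$. Fix $\eta\in(0,\epsilon/2)$, and split the error $\sum_ka_k(g_k-\mathbf 1_{k<n})$ into two parts.

For $|k-n|\le\eta/y$, each term is at most $Cn^{a+j-1}/\|\xi-k\tau\|$. Two indices with $\|\xi-k\tau\|\le s$ differ by at least $(\gamma/2s)^{1/\kappa}$. The number of such indices in this range is therefore at most $1+Cs^{1/\kappa}\min(s,\eta)/y$. Summing over dyadic $s$ between $r_y$ and $1$ bounds this part by
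$$
Cn^{a+j-1}\big(r_y^{-1}+\eta^{1/\kappa}y^{-1}\big)\le\big(o(1)+C\eta^{1/\kappa}\big)n^{a+j},
$$
with $C$ independent of $\eta$.

For the other indices, expand $g_k-1=\sum_{l\ge1}u_k^{-l}$ when $k<n$, and $g_k=-\sum_{l\ge1}u_k^l$ when $k>n$. Sum by parts in $k$, using $|a_k-a_{k-1}|\le Ck^{a+j-2}$ and $1/y\le n/\epsilon$. The contribution of a given $l$ is at most
$$
\frac{Ce^{-2\pi\eta l}}{|1-\rho^l|}\big(\log n+n^{a+j-1}\big).
$$
Since $|1-\rho^l|\ge cl^{-\kappa}$, the sum over $l$ is $o(n^{a+j})$. Letting first $y\to0$ and then $\eta\to0$ proves (5.1). ∎

### 5.5. Proof of Lemma 4.5

Write $\rho=\omega e^{-t}$, where $\omega=\mathbf e(p/N)$ and $t=2\pi N^{-M}$. Suppose that $z^N\to u\ne1$. Then $|1-z\omega^je^{-s}|\ge c/N$ for all $j$ and all $s\ge0$. In particular, $z$ is not one of the points $\rho^{-k}$, so $F=0$.

For any $a\in[1/2,b]$, put
$$
\varphi_j(k)=w_k\frac{z\omega^je^{-kt}}{1-z\omega^je^{-kt}}.
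$$
Then $|\varphi_j(k+1)-\varphi_j(k)|\le C(N|w_{k+1}-w_k|+N^2tw_k)e^{-kt}$. So the total variation of $\varphi_j$ is $O(N^2(1+t^{1-a}))$.

In $L_a=\sum_{l\ge0}\sum_{0\le j<N}\varphi_j(lN+j)$, replace $\varphi_j(lN+j)$ by $\varphi_j(lN)$. Summing over $j$ gives
$$
L_a=\sum_{l\ge0}Nw_{lN}\frac{z^Ne^{-lN^2t}}{1-z^Ne^{-lN^2t}}+O\big(N^3(1+t^{1-a})\big).
$$
By the choice of $M$, the error is $o((Nt)^{-a})$. The main term is a Riemann sum with mesh $N^2t$. Hence
$$
(Nt)^aL_a\to\frac1{\Gamma(a)}\int_0^\infty s^{a-1}\frac{ue^{-s}}{1-ue^{-s}}\,ds=\operatorname{Li}_a(u).
$$
It follows that $u$ is a zero of $\operatorname{Li}_a$ in type I, and of $(a+1)\operatorname{Li}_a\operatorname{Li}_{a+2}-a\operatorname{Li}_{a+1}^2$ in type II. These functions are holomorphic on $\mathbb C\setminus[1,\infty)$, and their Taylor series begin with $u$ and $u^2$. Take $Z$ to consist of $1$ and the zeros of the relevant function on the unit circle. ∎

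### 5.6. Proof of Proposition 4.6(i)

Let $S$ be an orbit of $G$, and let $n$ be its smallest index. The function
$$
u(\tau)=\max_{\alpha\in S}\log(1/|z_\alpha(\tau)|)
$$
is single-valued and periodic. Off $\mathcal B$, it is locally a maximum of finitely many harmonic functions. It is locally bounded above, so it extends subharmonically to $\mathbb H$.

Its mean over a period at height $y$ is convex in $y$. By Proposition 4.1(ii), that mean has the asymptote $\log R(n)-2\pi ny$ as $y\to\infty$. Therefore
$$
\int_0^1u(\theta+iy)\,d\theta\ge\log R(n)-2\pi ny.
$$

For $y\le1$, one has $|F(0,\theta+iy)|\ge c$, and $|F|\le C\gamma(\theta)^{-2b}$ on $|z|\le1/2$. By Schwarz's lemma, $u(\theta+iy)\le C-2b\log\gamma(\theta)$, which is integrable. The reverse Fatou lemma gives
$$
\int_0^1\limsup_{y\downarrow0}u(\theta+iy)\,d\theta\ge\log R(n)>0.
$$

So for a set of $\theta$ of positive measure, some $r<1$ has the property that a zero with label in $S$ lies in $|z|<r$ at arbitrarily small heights. Enlarge $r$ so that $F(\cdot,\theta)$ has no zero on $|z|=r$. For small heights, no zero crosses this circle, and hence $\theta\in E_\alpha$ for some $\alpha\in S$. As $S$ is countable, some $E_\alpha$ has positive measure. ∎

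### 5.7. Proof of Proposition 4.6(ii)

Call a label *rotating* at $\theta$ if $\operatorname{Im}\mu_\alpha\notin2\pi\mathbb Z$. Among the interior sets $gI$ and the positive-measure subsets of $E_{gI}$, maximize the number of labels with $b_\alpha=3/2$ that rotate throughout the subset. Replace $I$ by the maximizing set, and take a generic $\theta$ in the maximizing subset.

Choose $\alpha^*\in I$ to maximize $|\zeta_\alpha|^{1/b_\alpha}$, with $b_\alpha$ as small as possible among the maximizers. Write $\zeta,\mu,b,\chi$ for its data. Given $p/N$, determine $h$ by $|\varepsilon_{\alpha^*,N}|=1$. Then $h^{1/N}\to|\zeta|^{1/b}$, and all $\varepsilon_{\alpha,N}$ are bounded. Indeed, they are $O(N^{1-b_\alpha/b})$ for the maximizers and exponentially small otherwise. Along a subsequence they converge to numbers $\varepsilon_\alpha$.

*Step 1: the fractions can be chosen so that $\varepsilon_{\alpha^*}t_0^{-b}=1/e$ for some $t_0$ with $\operatorname{Re}t_0>0$.*

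This is automatic if $b>2$. Otherwise it fails only when the limit of the phase
$$
\arg\chi+N\arg\zeta+(p-N\theta)\operatorname{Im}\mu \tag{5.5}
$$
lies in the closed arc of length $(2-b)\pi\le\pi/2$ centered at $\pi$. There are three cases.

*(a) The label $\alpha^*$ rotates.* Take $N$ prime and $p=\lfloor N\theta\rfloor+k$. Varying the fixed integer $k$ moves the limit of (5.5) through an orbit of a nontrivial rotation. No such orbit lies in an arc of length $\pi/2$.

*(b) One has $b=2$ and $\operatorname{Im}\mu=2\pi j$ with $j\in\mathbb Z$.* Put $\rho=\mathbf e(\theta)$ and $u=\zeta\rho^{-j}$. The phase is $\arg\chi+N\arg u$ modulo $2\pi$. Suppose it tends to $\pi$ along both $N=2^k$ and $N=3^k$. Taking differences in the first sequence gives $2^k\arg u\to0$. Thus $\arg\chi=\pi$, and $3^k\arg u\to0$ as well. So $\arg u/(2\pi)$ is a fraction whose denominator is a power of both $2$ and $3$. Hence $u>0$. Now
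$$
L_2(\rho x,\theta)=-\sum_{n\ge1}\frac{x^n}{4\sin^2(\pi n\theta)}.
$$
This series has no zero with $0<x<1$, so $j\ne1$. Its coefficients are real, so $\rho^{2-2j}\zeta$ is a second zero of $F(\cdot,\theta)$. This contradicts genericity.

*(c) One has $b=3/2$, and $\alpha^*$ does not rotate.* This case cannot occur. To see this, take $N$ prime and determine $h$ instead by $|\varepsilon_{\alpha^*,N}|=Nh$. Then $\sigma=|\zeta|^{2/5}$. Since $|\zeta_\alpha|^{1/b_\alpha}\le|\zeta|^{2/3}<\sigma$ and $b_\alpha\ge3/2$, every $\varepsilon_{\alpha,N}$ is $O(Nh)$. Pass to a subsequence along which $\varepsilon_{\alpha,N}/(Nh)\to\varepsilon_\alpha'$; here $|\varepsilon'_{\alpha^*}|=1$.

Continue the zeros with $|v|<1$ to the permitted points $t=\pm is$, $s\in[T_0,T_0+1]$. These correspond to real values of $\tau$, and the zeros remain in a compact subset of the unit disc. For labels with $b_\alpha=3/2$, Lemma 4.3(iii) changes $\mu_\alpha$ by $3\pi i\varepsilon_\alpha't^{-5/2}+o(1)$.

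If $T_0$ is large, the rotating labels among these remain rotating. The values of $t^{-5/2}$ for the two signs differ by a factor $\pm i$. So for one of the signs, $\alpha^*$ becomes rotating too. The corresponding real points have positive measure, because $X_N$ has measure $o(h)$. Since $G$ is countable, this contradicts maximality.

*Step 2: two continuations to the same boundary point.* The limit of (4.5) gives the equation
$$
ve^{-v}=\varepsilon_\alpha t^{-b_\alpha}. \tag{5.6}
$$
The map $v\mapsto ve^{-v}$ is a covering over $\mathbb C\setminus\{0,1/e\}$. The branch of its inverse that vanishes at $0$ is holomorphic in the disc of radius $1/e$ and has a square-root branch point at $1/e$ (Corless et al., 1996). Consequently, the small solutions of (5.6) at $t=T_0$ continue as simple solutions along every path that avoids $t=0$ and the finitely many points where a right-hand side equals $1/e$. If $\varepsilon_\alpha=0$, the solution is $v=0$.

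Take $T_0$ large. For $s\in[T_0,T_0+1]$, consider two such paths.

- The first goes from $T_0$ to $1-is$ within $\{\operatorname{Re}t\ge1,\ |t|\ge T_0\}$, and then horizontally to $-is$.
- The second begins with a loop in the open right half-plane. The loop approaches $t_0$ through $|t|>|t_0|$, circles it once, and returns. The path then follows the first one.

The two resulting solutions for $\alpha^*$ are different.

If $\theta'=\tau_N(-is)\notin X_N$, both paths consist of permitted points for a suitable fixed $T$. By (4.5) and Rouché's theorem, for large $N$ the actual zeros follow these simple solutions uniformly. The final segments correspond to the vertical approach to $\theta'$.

Discard the countably many $\theta'$ lying below a point of $\mathcal B$, and the null set where $\gamma(\theta')=0$. Together with (4.6), the two paths then define $g_1,g_2\in G$ with $\theta'\in E_{g_1I\cup g_2I}$.

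The second continuation of $\alpha^*$ is close to $\zeta$ but differs from the first. The other labels of the same family end near different zeros $\zeta_\alpha$. Thus $g_1I\ne g_2I$. The points $\theta'$ form a set of positive measure, so one pair $(g_1,g_2)$ occurs on a set of positive measure. Take $g=g_1^{-1}g_2$. ∎

Iterating (ii), starting from (i), shows that *every orbit of $G$ is infinite*.

### 5.8. Proof of Proposition 4.6(iii)

First observe that, for distinct labels and $j\in\mathbb Z$,
$$
z_\alpha'/z_\alpha-z_{\alpha'}'/z_{\alpha'}\not\equiv2\pi ij. \tag{5.7}
$$
Otherwise $z_\alpha$ is a constant multiple of $\rho^jz_{\alpha'}$. By the bounds in Section 2, both zeros tend to $1$ as $\rho\uparrow1$, so the constant is $1$. Within one family, this was excluded in Section 5.1.

For two different families, apply the elements of $G$ and compare leading terms at $\rho=0$. Since the orbits are infinite, the functions $R$ and $\tilde R$ of the two families satisfy $R(n)=\tilde R(n+j)$ for infinitely many $n$, and hence identically. This is impossible: in type II the rational function $R$ has two poles, and in type I it has one pole, with residue $a$. This proves (5.7).

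Now assume that $I$ is interior. Let $P$ be a nonzero polynomial over $\mathbb C$, of least total degree, that vanishes on the derivatives of the $z_\alpha$, $\alpha\in I$. Let $J$ be the set of pairs $(\alpha,j)$ for which $z_\alpha^{(j)}$ occurs in $P$. Discard the labels that do not occur.

By minimality, the partial derivatives $P_{\alpha,j}$, $(\alpha,j)\in J$, do not vanish identically on the branches. By Lemma 4.2 and (5.7), there is a generic $\theta\in E_I$ at which their boundary values are nonzero and the numbers $e^{\mu_\alpha}$ are distinct.

The function
$$
\eta(\sigma)=\max_{(\alpha,j)\in J}|\zeta_\alpha|\,\sigma^{-b_\alpha-j}
$$
decreases continuously on $(0,1]$ from $\infty$ to a value below $1$. Choose $\sigma$ with $\sigma<\eta=\eta(\sigma)<1$. Avoid finitely many values, so that all maximizing pairs have the same $b_\alpha+j$. Among these pairs, keep those with the least $b_\alpha$. They have the form $(\alpha,r)$, $\alpha\in I_0$, with a common order $r$ and a common exponent $b$. Put $h=\sigma^N$ and $\delta_N=N^{-b}\eta^N$.

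Every $\varepsilon_{\alpha,N}$ tends to zero. Let $\tilde z_\alpha$ be the continuations given by Lemma 4.3. Uniformly on $|t-3/2|\le1$,
$$
\tilde z_\alpha-\hat z_\alpha=(1+o(1))\,\zeta_\alpha\varepsilon_{\alpha,N}N^{-1}t^{-b_\alpha}.
$$
Both sides are holomorphic in $t$, so Cauchy's estimates allow differentiation near $[1,2]$. The $j$th derivative in $\tau$ has exact order $N^{-b_\alpha}(|\zeta_\alpha|\sigma^{-b_\alpha-j})^N$.

The continued functions still satisfy $P=0$. Expanding $P$ about the derivatives of the $\hat z_\alpha$ therefore gives
$$
0=P(\hat z)+\delta_N\{t^{-b-r}\Sigma_N+o(1)\},\qquad
\Sigma_N=\sum_{\alpha\in I_0}B_\alpha\Big(\frac{\zeta_\alpha}{|\zeta_\alpha|}\Big)^Ne^{(p-N\theta)\mu_\alpha}.
$$
Here $B_\alpha=(2\pi i)^r(b)_r\,P_{\alpha,r}(\theta)\zeta_\alpha\chi_\alpha\ne0$.

The $\tau$-derivative of $P(\hat z)$ is bounded. Its values at $t=1$ and $t=2$ thus differ by $O(\sigma^N)=o(\delta_N)$. Subtracting the two equations yields $\Sigma_N\to0$.

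Apply this with $N$ prime and $p=\lfloor N\theta\rfloor+k$, for $k=0,\dots,|I_0|-1$. The Vandermonde matrix $(e^{k\mu_\alpha})$ is invertible. So each summand of $\Sigma_N$ for $k=0$ tends to zero. But each summand is bounded away from zero, a contradiction. ∎

### 5.9. Proof of Proposition 4.6(iv)

Assume that $I$ is interior and that $I\cup\{\alpha\}$ is not admissible. Let $S$ be the finite orbit of $\alpha$ under the pointwise stabilizer of $I$. Take $M$ and $Z$ from Lemma 4.5 for the family of $\alpha$.

Choose a generic $\theta_0\in E_I$ that is a density point of $\{\theta:\gamma(\theta)\ge\gamma\}$ for some $\gamma\in(0,1)$. Put $\kappa=2M+4$, and let $\Omega$ be the sawtooth over
$$
E=\mathcal T(\gamma/4,\kappa)\cap[\theta_0-\delta,\theta_0+\delta].
$$
For small $\delta$, the zeros belonging to $I$ continue from the ray above $\theta_0$ to single-valued functions on $\Omega$. They stay in a compact subset of the unit disc.

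Loops in $\Omega$ therefore fix $I$ pointwise and permute $S$. The continuation of $S$ defines a finite multiset $\mathcal Z(\tau)$ of zeros on $\Omega$. Put
$$
\Pi(\tau)=\prod_{z\in\mathcal Z(\tau)}z=\mathbf e(W(\tau)),\qquad U(\tau)=\max_{z\in\mathcal Z(\tau)}\big|\log|z|\big|.
$$
The function $W$ is holomorphic and $U$ is subharmonic. The aim is to show that a power of $\Pi$ is a power of $\rho$.

*Step 1: $U$ is bounded and has vertical limit zero almost everywhere on $E$.*

The zeros are bounded away from $0$, because $\overline\Omega\subset\mathcal T(\gamma/8,\kappa)$. Above almost every $\theta\in E$, the multiset $\mathcal Z$ has labels $gS$ for some $g\in G$ with $\theta\in E_{gI}$. Since $I\cup\{\alpha\}$ is not admissible, it follows that for almost every $\theta\in E$, each of these zeros satisfies $\liminf|z|\ge1$.

For the upper bound, fix a small $\epsilon>0$. Take $y_0<\delta$ as in Lemma 4.4, with $y_0^{1-1/(2\kappa)}<\epsilon/2$. By Proposition 4.1(i), $\mathcal Z$ is bounded on $\Omega\cap\{\operatorname{Im}\tau\ge y_0\}$.

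Suppose that $\mathbf e(-\xi)\in\mathcal Z(\tau)$ has $\operatorname{Im}\xi\ge2\epsilon$ at a height $y<y_0$. Its index $k$ from Lemma 4.4 satisfies $ky>3\epsilon/2$. Follow this zero continuously while $\tau$ moves upward. As long as $\operatorname{Im}\xi\ge\epsilon$, uniqueness keeps $k$ fixed, and this in turn keeps $\operatorname{Im}\xi>\epsilon$. At height $y_0$, one obtains $\operatorname{Im}\xi\ge\epsilon y_0/y$. This is impossible for small $y$. Hence $\limsup|z|\le1$ uniformly as $y\to0$, which completes the step.

*Step 2: for $\tau\in\mathbb H\cap\mathcal T(\gamma/2,M)$ near $\theta_0$, one has $\tau\in\Omega$ and*
$$
U(\tau)\le C\operatorname{Im}\tau,\qquad |W'(\tau)|\le C. \tag{5.8}
$$

Let $\omega(\tau)$ be the harmonic measure of $\mathbb R\setminus E$ in $\mathbb H$. Put $\Omega_0=\Omega\cap\{\operatorname{Im}\tau<3\delta/2\}$. On $\partial\Omega_0\setminus E$, one has $\omega\ge c$. By comparison with $\mathbb H$, null subsets of $E$ have harmonic measure zero in $\Omega_0$.

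Bound the subharmonic function $U(\cdot+is)$ on $\Omega_0$ by the integral of its boundary values against harmonic measure, and let $s\downarrow0$. Step 1 and dominated convergence give $U\le C\omega$ on $\Omega_0$.

Within $[\theta_0-\delta,\theta_0+\delta]$, the complement of $E$ is covered by intervals of radius $(\gamma/4)n^{-\kappa-1}$ centered at fractions $j/n$. There are $O(n)$ of them for each $n$. A point of $\mathcal T(\gamma/2,M)$ is at distance at least $(\gamma/2)n^{-M-1}$ from each center. So for such a point near $\theta_0$, at height $y$, the Poisson kernel gives
$$
\omega(\tau)\le Cy\Big(1+\sum_nn^{2M+2-\kappa}\Big)\le Cy.
$$
For small $y$, this forces $\operatorname{dist}(\operatorname{Re}\tau,E)\le y/4$. The disc of radius $y/4$ about $\tau$ then lies in $\Omega_0$. On that disc, Harnack's inequality for $\omega$ gives $|\operatorname{Im}W|\le CU\le Cy$. The gradient estimate for harmonic functions proves (5.8).

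*Step 3: evaluation near roots of unity.* Let $E_1$ be the set of $\theta$ with $\gamma(\theta)\ge\gamma$ in a small closed interval about $\theta_0$. It has positive measure. By (5.8), $W'$ is bounded on the sawtooth over $E_1$. So at almost every $\theta\in E_1$, the functions $W$ and $W'$ have nontangential limits, say $W_0$ and $W_1$.

Fix such a $\theta$. Let $N$ be prime, let $p-N\theta=O(1)$, and put $\tau_N^*=p/N+iN^{-M}$. For large $N$, the segment from $\tau_N^*$ to $p/N+i/N$ lies in $\mathcal T(\gamma/2,M)$. Indeed, on it:

- $\|n\tau\|\ge\gamma n^{-2}/2$ if $n\le N^{1/4}$;
- $\|n\tau\|\ge1/N\ge n^{-4}$ if $n>N^{1/4}$ and $N\nmid n$;
- $\|n\tau\|\ge nN^{-M}\ge n^{-M}$ if $N\mid n$.

By (5.8), $W(\tau_N^*)$ differs from $W(p/N+i\epsilon/N)$ by at most $C\epsilon/N$. The latter points approach $\theta$ nontangentially. As $\epsilon>0$ is arbitrary,
$$
\Pi(\tau_N^*)^N=\mathbf e\big(N(W_0-W_1\theta)+pW_1+o(1)\big). \tag{5.9}
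$$

Also $NU(\tau_N^*)\to0$. By Lemma 4.5, every limit point of (5.9) lies in the set $Z'$ of products of $|S|$ elements of $Z$. This is a countable compact subset of the unit circle.

Replacing $p$ by $p+k$ multiplies a limit point by $\mathbf e(kW_1)$, for every $k\in\mathbb Z$. So $W_1$ is real and rational. Now take $p$ divisible by its denominator. Vinogradov's theorem says that the prime multiples of an irrational number are equidistributed modulo one (Iwaniec and Kowalski, 2004, Chapter 21). It follows that $W_0-W_1\theta$ is rational too.

There are therefore integers $k\ge1$ and $j$ such that $\Pi^k-\rho^j$ has limit zero on a set of positive measure. By the Fatou–Privalov theorem, $\prod_{\alpha'\in S}z_{\alpha'}^k\equiv\rho^j$. But the leading coefficient of the left-hand side at $\rho=0$ is a product of numbers $R(n)^{-k}<1$. This contradiction proves (iv). ∎

### 5.10. Proof of Theorem 3.1

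A relation involves only finitely many families. Moreover, $\lambda_{\ell,m}=c_\beta q^\ell/z_\alpha$ with $c_\beta q^\ell\in\mathcal K$, and an identity on an interval extends to $\mathbb H^\star$. So it suffices to prove that the $z_\alpha$ are differentially independent over $\mathcal K$.

*Step 1: admissible sets are independent over $\mathcal K$.* Otherwise some admissible set is dependent over $\mathcal K_0=\mathbb C\langle f_1,\dots,f_r\rangle$, with $f_i\in\mathcal K$. Define the *defect* of a finite set of labels as its size minus its rank over $\mathcal K_0$. The defect is $G$-invariant and nondecreasing under inclusion. By Proposition 4.6(iii), it is at most $r$ on admissible sets.

Choose an admissible $I$ of maximal defect, and of least size among those. Its defect is positive. Removing any member lowers the defect, so each member of $I$ is differentially algebraic over $\mathcal K_0$ and the others.

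Take $g$ from Proposition 4.6(ii), and take $\alpha\in gI\setminus I$. Then $z_\alpha$ is differentially algebraic over $\mathcal K_0$ and the other members of $gI$. So the defect of the admissible set $I\cup gI$ exceeds that of $(I\cup gI)\setminus\{\alpha\}$, which contains $I$. This contradicts maximality.

*Step 2: every finite set is independent over $\mathcal K$.* Let $J$ be a dependent set of least size, and let $I\subset J$ be a maximal admissible subset. By Proposition 4.6(i) and Step 1, $I$ is nonempty and proper. Let $H$ be its pointwise stabilizer. By Proposition 4.6(iv), every label in $J\setminus I$ has an infinite $H$-orbit.

Write a relation on $J$ as
$$
\sum_{i=1}^su_iv_i=0.
$$
Here the $u_i$ are distinct monomials in the derivatives of the zeros in $I$, and the $v_i$ are nonzero differential polynomials over $\mathcal K$ in the zeros in $J\setminus I$. By minimality of $J$, the functions $v_i$ are nonzero and the $u_i$ are linearly independent over $\mathcal K$.

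There are $g_1,\dots,g_s\in G$ with $\det(g_ju_i)\ne0$, by Artin's classical argument. If there were not, the solutions of the system $\sum_i(gu_i)X_i=0$, $g\in G$, would form a nonzero $G$-stable space. A solution of least support, normalized to have one entry equal to $1$, would be $G$-fixed. Its entries would lie in $\mathcal K$, contradicting the linear independence of the $u_i$.

The permutations $g_1,\dots,g_s$ move only a finite set $Y$ of labels. Neumann's separation lemma (Neumann, 1976) states that a finite set of points with infinite orbits can be moved off any given finite set. So some $\pi\in H$ maps $J\setminus I$ to a set disjoint from $Y$. Applying $g_j\pi$ to the relation gives
$$
\sum_{i=1}^s(g_ju_i)(\pi v_i)=0,\qquad j=1,\dots,s.
$$
The matrix is nonsingular, so every $\pi v_i$ vanishes, a contradiction.

The statement for fixed $d$ follows from (3.1). ∎

### 5.11. Proofs of Corollaries 3.2–3.4

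A function is differentially algebraic over $\mathcal K$ exactly when it lies in a differential field of finite transcendence degree over $\mathcal K$. Each operation in the definition of a closed form preserves this property. For substitution, this follows from the chain rule. Theorem 3.1 now gives the first assertion of Corollary 3.2.

Since $\lambda_{1,0}>c_\beta q^3$, the largest eigenvalue is the maximum of the two or three analytic functions $\lambda_{\ell,0}$. Every interval contains a subinterval on which it equals one of them. This gives the second assertion.

In Corollary 3.3, the $s$ eigenvalues lie in a differential field of differential transcendence degree at most $r$ over $\mathcal K$. By Theorem 3.1, $s\le r$.

For Corollary 3.4, suppose that $\Psi$ vanishes on the graph of $\lambda(\beta)$. Not all its derivatives in $\lambda$ can vanish there identically. After replacing $\Psi$ by one of them, assume that $\Psi=0$ and $\Psi_\lambda\not\equiv0$ on the graph.

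The restrictions of the partial derivatives of $\Psi$ to the graph generate a field of finite transcendence degree over $\mathcal K$. This field contains $\lambda'=-\Psi_\beta/\Psi_\lambda$, so it is closed under differentiation. Hence $\lambda$ is differentially algebraic over $\mathcal K$, contrary to Theorem 3.1. ∎

## 6. The weights of the limiting null distribution

By EEHOR, Theorem 3.3, the Henze–Zirkler operator has the same positive spectrum as $A_{\beta,d}$. The results therefore apply to both formulations of the limit law. The separation that EEHOR make between explicit and implicit weights is optimal: as functions of $\beta$, exactly the geometric ones have closed forms.

**Remark 6.1 (The one relation).** Identity (3.1) is visible in the tables of EEHOR for $\beta=1$. The value $1.6878810\times10^{-2}$ is the third level for $d=3$ and the first level for $d=5$. By Theorem 3.1, every differential-algebraic identity over $\mathcal K$ among finitely many non-geometric weights follows from (3.1). The elementary formulas for the cumulants are consistent with this, because each involves infinitely many weights.

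**Remark 6.2 (Scope).** The theorem concerns the eigenvalues as functions of $\beta$. It makes no assertion about the arithmetic nature of their values at a single $\beta$. It does not exclude representations by infinite series or definite integrals, and it places no limit on numerical approximation.

## References

Adamczewski, B., Dreyfus, T. and Hardouin, C. (2021). Hypertranscendence and linear difference equations. *J. Amer. Math. Soc.* 34, 475–503.

Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. *Metrika* 35, 339–348.

Bender, C. M. and Wu, T. T. (1969). Anharmonic oscillator. *Phys. Rev.* 184, 1231–1260.

Corless, R. M., Gonnet, G. H., Hare, D. E. G., Jeffrey, D. J. and Knuth, D. E. (1996). On the Lambert W function. *Adv. Comput. Math.* 5, 329–359.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

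Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B. and Henze, N. (2023). On the eigenvalues associated with the limit null distribution of the Epps–Pulley test of normality. *Statist. Papers* 64, 739–752.

Ebner, B. and Henze, N. (2026). Four-moment approximations and fast $p$-values for BHEP tests of multivariate normality. arXiv:2609.35037.

Epps, T. W. and Pulley, L. B. (1983). A test for normality based on the empirical characteristic function. *Biometrika* 70, 723–726.

Eremenko, A. and Gabrielov, A. (2009). Analytic continuation of eigenvalues of a quartic oscillator. *Comm. Math. Phys.* 287, 431–457.

Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.

Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for multivariate normality. *J. Multivariate Anal.* 62, 1–23.

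Henze, N. and Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. *Comm. Statist. Theory Methods* 19, 3595–3617.

Hölder, O. (1887). Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.* 28, 1–13.

Iwaniec, H. and Kowalski, E. (2004). *Analytic Number Theory*. American Mathematical Society.

Kolchin, E. R. (1973). *Differential Algebra and Algebraic Groups*. Academic Press.

Kostov, V. P. (2019). Two properties of the partial theta function. arXiv:1911.08841.

Marmi, S. and Sauzin, D. (2003). Quasianalytic monogenic solutions of a cohomological equation. *Mem. Amer. Math. Soc.* 164, no. 780.

Neumann, P. M. (1976). The structure of finitary permutation groups. *Arch. Math.* 27, 3–17.

Shapiro, B. (2026). Complex spectrum of the partial theta function. arXiv:2605.29991.
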